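# THE EXACT MOMENT ORDERS FOR FINITENESS AND STABILITY OF RISK-AVERSE MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chen and Hu showed that $T$-stage programs with a $p$th order lower partial moment objective are Hölder stable in total variation when the data have $pT+1$ moments. We ask how many moments an individual program needs. Our programs have affine data, fixed, bounded and relatively complete recourse, and a polyhedral scenario set that may couple the stages. Each has a number $\gamma$ such that $r$ moments guarantee a finite optimal value exactly when $r\ge p\gamma$. For $T=2$ the possible values of $\gamma$ are $0,1,2$. For every $T\ge3$ they are precisely the algebraic numbers in $[0,T-1]$, together with $T$. For rational $p$, the best Hölder exponent under an $r$th moment bound is a piecewise rational function of $r$, computable from rational data. If moreover $T\ge4$, the orders at which stability sets in range over the same set as the orders $p\gamma$. Finally, $p\gamma$ decides which Wasserstein balls give a finite distributionally robust counterpart.

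## 1. Introduction

Results on stochastic programs with unbounded data usually begin with a moment condition. For two-stage linear programs with fixed recourse, second moments suffice for finiteness and for quantitative stability under the standard feasibility assumptions [18, 14]. With more stages, random technology matrices multiply one another, and the assumed order grows with the horizon. See Heitsch, Römisch and Strugarek [8], Küchler [12], and Jiang and Chen [10].

The closest work to ours is that of Jiang, Chen and Hu [11], who measure risk by lower partial moments (LPM) of order $p$. Under $pT+1$ moments, their Theorem 3.2 gives Hölder continuity of the optimal value in total variation, with exponent $1/(pT+1)$. They extend it to a distributionally robust model. Other estimates use the nested distance [13], its comparison with classical metrics [4], or a Markov decision structure [20]. All of these give sufficient conditions for a whole class of programs.

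This leaves open which moment order and which Hölder exponent are the correct ones for a *given* program, and which numbers can arise. To our knowledge, the question has not been studied. For a single loss function, finiteness is governed by its growth rate, as in Gao and Kleywegt [7], and semialgebraic functions have rational growth rates. A multistage decision, however, must hedge against later data of every magnitude, and this changes the answer.

Under the assumptions of Section 2, our contributions are the following. Firstly, every program has a critical order $p\gamma$ for finiteness (Theorem 3.1). As the data and their dimensions vary, $\gamma$ ranges exactly over

$$\Gamma_2=\{0,1,2\},\qquad \Gamma_T=(\mathbb A\cap[0,T-1])\cup\{T\}\quad(T\ge3),$$

where $\mathbb A$ is the set of real algebraic numbers (Theorem 3.2). For a three-stage newsvendor, $\gamma$ is the golden ratio. Secondly, for rational $p$ we express the best Hölder exponent through finitely many linear programs (Theorem 3.3). We also determine all possible thresholds for stability when $T\ge4$, and those that are at least $p$ when $T=3$ (Theorem 3.4). Finally, we give an exact finiteness criterion for the robust model with Wasserstein balls (Theorem 4.1).

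We write $\xi=(\xi_2,\dots,\xi_T)$ for a scenario and $\xi^t=(\xi_2,\dots,\xi_t)$ for a node, with $\xi^1$ the root. We set $w(\xi^t)=\max\{1,\|\xi_2\|,\dots,\|\xi_t\|\}$ and $w=w(\xi)$. For vectors $s$ and $M$, we put $s^M=\prod_i s_i^{M_i}$. Vector inequalities are entrywise, and the constant $C$ may change from line to line.

Section 2 contains the models and tools. Section 3 treats finiteness and stability, Section 4 treats the robust model, and Section 5 concludes.

## 2. Models and preliminaries

### 2.1. Models

Let $T\ge2$ and $p\ge1$. Scenarios lie in a nonempty convex polyhedron $\Xi$, with projections $\Xi^t$. It need not be a product, so an observation may be repeated at later stages. The first decision lies in a nonempty polytope $X_1\subset\mathbb R^n$, and later ones lie in

$$X_t(x_{t-1},\xi_t)=\{x_t\in\mathbb R^n: A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}\le h_t(\xi_t)\}.$$

The data $A_{t,1}$, $h_t$ and the cost vectors $c_t$ are affine in $\xi_t$. The following assumptions are in force throughout.

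**Assumption 2.1.** Along each $\xi\in\Xi$, every feasible $(x_1,\dots,x_{t-1})$ has $X_t(x_{t-1},\xi_t)\neq\emptyset$.

**Assumption 2.2.** For $t\ge2$, $A_{t,0}x\le0$ implies $x=0$.

The latter is equivalent to [11, Assumption 2.2]. A *policy* is a sequence of Borel maps $x_t(\xi^t)$ that is feasible along every scenario. Given targets $\eta_t$, put

$$\ell_t(x)=(\langle c_t(\xi_t),x_t\rangle-\eta_t)_+,\qquad \ell=\max_{t\ge2}\ell_t,\qquad \phi(x)=\langle c_1,x_1\rangle+\sum_{t=2}^T\ell_t(x)^p .$$

For a law $P$ on $\Xi$ and nonempty sets $\mathcal P^t$ of laws on $\Xi^t$, the two models of [11] are

$$v(P)=\inf_x\mathbb E_P\,\phi(x),\tag{1}$$

$$\nu(\mathcal P)=\inf_x\Big\{\langle c_1,x_1\rangle+\sum_{t=2}^T\sup_{P^t\in\mathcal P^t}\mathbb E_{P^t}\ell_t(x)^p\Big\}.\tag{2}$$

Moment orders $r$ are always positive. Let $\mathcal M_r(K)$ be the set of laws with $\mathbb E_Pw^r\le K$, and let $\mathbb D_{TV}(P,Q)=\sup_{|f|\le1}\int f\,d(P-Q)$.

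**Definition 2.1.** A number $\beta\ge0$ is *admissible* if some policy satisfies $\ell\le Cw^\beta$ on $\Xi$ for some $C$. The *growth exponent* $\gamma$ is the infimum of the admissible numbers.

It depends neither on $p$ nor on the targets. Theorem 3.1 will show that $v$ is bounded on $\mathcal M_r(K)$ for $r\ge p\gamma$.

**Definition 2.2.** For $r\ge p\gamma$, let $\alpha(r)$ be the supremum of those $\alpha\in[0,1]$ for which every $K$ admits a $C$ with

$$|v(P)-v(Q)|\le C\,\mathbb D_{TV}(P,Q)^\alpha\qquad\text{for all }P,Q\in\mathcal M_r(K).\tag{3}$$

The *stability order* is $r_s=\inf\{r\ge p\gamma:\alpha(r)>0\}$.

### 2.2. Preliminaries

Hoffman's bound [9] says that the distance from $y$ to a nonempty set $\{x:Ax\le b\}$ is at most $C\|(Ay-b)_+\|$, where $C$ depends only on $A$. Assumption 2.2 gives $\|x_t\|\le C\max\{1,\|\xi_t\|\}\max\{1,\|x_{t-1}\|\}$, see [11, Proposition 2]. Hence every policy satisfies

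$$\|x_t\|\le Cw(\xi^t)^{t-1},\qquad \ell_t\le Cw(\xi^2)\,w(\xi^t)^{t-1},\tag{4}$$

and $\gamma\le T$.

Let $y_t(\xi^t)$ be Borel maps with $y_1\in X_1$. As in [12, 10], their *calm modification* is the policy with $x_1=y_1$ in which $x_t$ is the point of $X_t(x_{t-1},\xi_t)$ nearest to $y_t$. It agrees with $y$ along every scenario on which $y$ is feasible. In particular, feasible decisions on a finite tree extend to a policy.

The first lemma is a multistage form of the Helly argument familiar from scenario optimization [5].

**Lemma 2.3.** *Let $N=(n+1)^{T-1}$, $B>0$ and $\beta\ge0$. Suppose that on each set of at most $N$ scenarios some policy satisfies $\ell\le Bw^\beta$. Then some policy does so on all of $\Xi$, and the first decisions of such policies form a compact convex set.*

*Proof.* Let $K_T(\xi)$ be the polytope of sequences $(x_1,\dots,x_T)$ that are feasible along $\xi$ and satisfy the bound. Define $K_t(\xi^t)$ as the intersection, over all successors $\xi^{t+1}$, of the projections of $K_{t+1}(\xi^{t+1})$ onto $(x_1,\dots,x_t)$. These sets are compact and convex. A policy satisfies the bound on $\Xi$ exactly when its decision histories lie in them.

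Every point of $K_1$ starts such a policy: at each node, choose the permitted continuation of least norm. These choices are definable in the real exponential field. That structure is o-minimal [19], so they are Borel.

Suppose that $K_1=\emptyset$. We construct sets $\mathcal T_t\subset\Xi^t$ of at most $(n+1)^{t-1}$ nodes, with predecessors in $\mathcal T_{t-1}$, having the following property. No assignment of vectors to $\mathcal T_1\cup\dots\cup\mathcal T_t$ gives every $\xi^t\in\mathcal T_t$ a history in $K_t(\xi^t)$. The root serves as $\mathcal T_1$.

At step $t$, assignments form a space of dimension at most $n\sum_{\tau\le t}(n+1)^{\tau-1}=(n+1)^t-1$. Each successor $\xi^{t+1}$ of a node of $\mathcal T_t$ imposes a closed convex condition, namely that its predecessor's history lies in the projection of $K_{t+1}(\xi^{t+1})$. These conditions are inconsistent. Apply Helly's theorem inside a centered cube containing all feasible decisions at the nodes. It yields at most $(n+1)^t$ successors whose conditions are inconsistent in the cube. They remain so without the cube, because constrained vectors are feasible decisions and the others can be set to zero. These successors form $\mathcal T_{t+1}$.

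The set $\mathcal T_T$ contradicts the hypothesis. ∎

The next lemma is a version of the polyhedrality of logarithmic limit sets [1]. We derive it from Denef–Pas quantifier elimination in the form of [2, Theorem 9]. Consider a real closed field with a nontrivial convex valuation, and a first-order formula with field variables $X$ and value group variables $u$. The theorem implies that the formula is equivalent to a Boolean combination of two kinds of conditions: those on $X$ alone, and homogeneous integer linear inequalities in $u$ and the valuations of integer polynomials in $X$.

**Lemma 2.4.** *Let $S\subset(0,\infty)^k$ be semialgebraic. There is a set $F\subset\mathbb R^k$, defined by a Boolean combination of homogeneous integer linear inequalities, such that the following are equivalent for all real matrices $U,V$ with $k$ columns.*

*(a) Along some sequence of points $s\in S$, all entries of $U\log s$ are bounded above and all entries of $V\log s$ tend to $+\infty$.*

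*(b) Some $u\in F$ satisfies $Uu\le0$ and $Vu>0$.*

*If $S$ is described with rational coefficients, then $F$ is computable.*

*Proof.* Let ${}^*\mathbb R$ be an ultrapower of $\mathbb R$ by a free ultrafilter on $\mathbb N$. The quotient $\mathbb G$ of its additive group by the finite elements is a nonzero ordered real vector space. The class of $\log|x|$ defines a nontrivial convex valuation with value group $\mathbb G$.

Apply the quoted theorem to the formula "$u$ is the valuation of a point of ${}^*S$", taking for $X$ the coefficients in a description of $S$. Real numbers have valuation $0$ or $-\infty$. Hence the formula reduces to a Boolean combination of homogeneous integer inequalities in $u$. Let $F$ be the subset of $\mathbb R^k$ with this description.

By the definition of the ultrapower, (a) holds exactly when the system in (b) is solvable in $\mathbb G^k$. By Fourier–Motzkin elimination, a homogeneous system of weak and strict real linear inequalities is solvable in $\mathbb G^k$ exactly when it is solvable in $\mathbb R^k$. Finally, the theory in [2] is recursively axiomatized, so the equivalent formula can be found by enumerating proofs. ∎

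Part (i) of the following lemma combines the truncation argument of [11] with a change of policy.

**Lemma 2.5.** *Let $P,Q\in\mathcal M_r(K)$, let $\delta=\mathbb D_{TV}(P,Q)$, and let $x$ be a policy.*

*(i) Suppose that $a,b\ge0$ and that a policy $x'$ with $x'_1=x_1$ satisfies*

$$\ell_t(x')^p\le\min\{\ell_t(x)^p,a\}+bw^r\qquad(t=2,\dots,T).\tag{5}$$

*Then $v(P)\le\mathbb E_Q\phi(x)+T(a\delta+bK)$.*

*(ii) Let $\bar x$ be a policy with $\bar x_1=x_1$, and let $C,c,e>0$ and $0\le\beta<r/p$. Suppose that for each $\rho\ge1$ there is an event $\mathcal E_\rho$, determined by $\xi_2$, such that*

$$\ell(\bar x)^p\le C\rho^{-e}w^r\ \text{ on }\mathcal E_\rho,\qquad \ell(x)\le C\rho^cw^\beta\ \text{ off }\mathcal E_\rho .$$

*Then $v(P)\le\mathbb E_Q\phi(x)+C'\delta^\alpha$, where $C',\alpha>0$ depend only on these constants and on $p,r,T,K$.*

*Proof.* For (i), integrate (5) under $P$, and replace $P$ by $Q$ in the bounded term.

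For (ii), let $x'$ follow $\bar x$ on $\mathcal E_\rho$ and $x$ elsewhere. Off $\mathcal E_\rho$, we have $\ell(x)^p\le C\rho^{-e}w^r$ when $w^{r-p\beta}\ge\rho^{pc+e}$. Otherwise $\ell(x)^p\le C\rho^{c'}$ for a fixed $c'>0$. Thus (5) holds with $a=C\rho^{c'}$ and $b=C\rho^{-e}$. For $\delta>0$, take $\rho=(2/\delta)^{1/(c'+e)}$. ∎

For $r>pT$, (4) shows that (5) holds with $x'=x$, $a=C\rho^{pT}$ and $b=C\rho^{pT-r}$. Taking $\rho=\delta^{-1/r}$ gives

$$\alpha(r)\ge1-pT/r.\tag{6}$$

At $r=pT+1$ this is the exponent of [11]. An individual program can behave quite differently.

**Example 1.** A newsvendor learns the shortage price $\theta\ge1$, orders $q\in[0,\theta^2]$ at unit cost, and then learns the demand $z\ge0$. Formally, $T=3$, $\xi_2=\theta$, $\xi_3=(\theta,z)$, $c_1=0$, $c_2=c_3=\theta$, the targets vanish, and

$$0\le x_2\le\theta,\qquad \max\{0,z-\theta x_2\}\le x_3\le z .$$

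With $q=\theta x_2$ and the least $x_3$, the losses are $q$ and $\theta(z-q)_+$. We claim that

$$\gamma=\varphi:=\frac{1+\sqrt5}{2},\qquad \alpha(r)=1-\frac pr-\frac p{r+p}\quad(r\ge p\varphi).\tag{7}$$

In particular, $r_s=p\varphi$.

For the order $q=\theta^\varphi$, a shortage implies $\theta z\le z^{1+1/\varphi}=z^\varphi$. So $\varphi$ is admissible. Conversely, let $\beta\ge1$ be admissible. The demand $z=0$ shows that $q\le C\theta^\beta$, where we may take $C\ge1$. The demand $z=2C\theta^\beta$ then gives $\theta^{1+\beta}=O(\theta^{\beta^2})$, so $\beta\ge\varphi$.

For $0<\delta\le1$, put

$$Z=\delta^{-1/r},\quad \Theta=\delta^{-1/(r+p)},\quad a=(Z\Theta)^p,\quad b=\delta a=Z^p\Theta^{-r}=\Theta^pZ^{p-r}.$$

Replace any order rule $q$ by $q'=\min\{q,Z\}$ for $\theta\le\Theta$, and by $q'=Z(\theta/\Theta)^\varphi$ for $\theta>\Theta$. This is feasible because $Z\le\Theta^2$.

If $\theta\le\Theta$, then $(q')^p\le\min\{q^p,a\}$. For $z\le Z$ the shortage loss is unchanged and its $p$th power is at most $a$. For $z>Z$ its $p$th power is at most $(\Theta z)^p\le bz^r$. If $\theta>\Theta$, then $(q')^p\le b\theta^r$, and a shortage implies $(\theta z)^p\le a(z/Z)^{p\varphi}\le bz^r$. Hence (5) holds, and $\alpha(r)$ is at least the value in (7).

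For the converse, let $\delta$ be small. Let $Q$ put mass $\Theta^{-r}$ at $(\theta,z)=(\Theta,0)$ and the rest at $(1,0)$. Obtain $P$ by moving mass $\delta$ from $(1,0)$ to $(\Theta,Z)$. The $r$th moments stay bounded, $v(Q)=0$, and

$$v(P)\ge\Theta^{-r}\min_{q\ge0}\{q^p+(Z-q)_+^p\}\ge2^{-p}b.$$

This proves (7).

## 3. Critical orders of model (1)

We first study finiteness and then stability.

### 3.1. Finiteness under a moment condition

**Theorem 3.1.** *(i) The growth exponent $\gamma$ is admissible and algebraic. It is computable if the data are rational.*

*(ii) If $r\ge p\gamma$, then $v$ is bounded on each $\mathcal M_r(K)$. If $r<p\gamma$, then some law with finite $r$th moment has $v(P)=+\infty$.*

*Proof.* (i) Let $S$ consist of the positive tuples $(w_i,B_i)_{i\le N}$ for which there are scenarios $\xi^{(i)}$, with $w(\xi^{(i)})=w_i$, such that no policy has $\ell\le B_i$ at $\xi^{(i)}$ for all $i$. Only finitely many decisions are involved, so $S$ is semialgebraic.

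By Lemma 2.3, $\beta$ is inadmissible exactly when all the ratios $B_i/w_i^\beta$ tend to infinity along some sequence in $S$. By Lemma 2.4, this means that

$$\text{some }(u_i,u_i')_{i\le N}\in F\text{ satisfies }u_i'>\beta u_i\text{ for all }i.\tag{8}$$

This condition is open in $\beta$, so $\gamma$ is admissible. It is also a first-order condition over $\mathbb R$ with integer coefficients. By Tarski's theorem, $\gamma$ is algebraic and can be computed from $F$.

(ii) The first assertion follows from (i), since $\phi$ is bounded below. Let $r<p\gamma$. For each $k\ge1$, Lemma 2.3 gives a set $\mathcal T^{(k)}$ of at most $N$ scenarios on which every policy has $\ell^p>4^kw^r$ somewhere. The finite measure

$$\sum_{k\ge1}2^{-k}\sum_{\xi\in\mathcal T^{(k)}}w(\xi)^{-r}\delta_\xi$$

has finite $r$th moment. For every policy, the integral of $\ell^p$ is at least $2^k$ for all $k$. Normalize this measure. ∎

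**Remark 1.** Condition (8) is a max–min of ratios, of the kind that defines von Neumann's expansion factor [17]. If all decisions could anticipate the scenario, we could take $N=1$, and $\gamma$ would be rational. Irrational orders are therefore caused by nonanticipativity.

To identify the possible exponents we need two propositions.

**Proposition 1.** *There is a constant $C_0$, depending only on the program, with the following property. If a policy $\bar x$ has $\ell(\bar x)=O(w^\beta)$ for some $\beta<T$, then some policy with the same first decision has $\ell\le C_0w^{T-1}$.*

*Proof.* We run $\bar x$ on magnified scenarios. Below, implied constants depend only on the program. Fix $\Lambda\ge1$. Given $\xi\in\Xi$, recursively let $\zeta_t$ be the point nearest to $\xi_t$ such that $\Lambda\zeta^t\in\Xi^t$.

Write $\Xi^t=\{\xi^t:G\xi^t\le g\}$. The point $(\zeta^{t-1},\xi_t)$ violates the system with right-hand side $g/\Lambda$ by $O(1+\|\zeta^{t-1}-\xi^{t-1}\|)$. Hoffman's bound and induction give $\zeta-\xi=O(1)$. Therefore $\Lambda^{-1}\Upsilon(\Lambda\zeta_t)=\Upsilon(\xi_t)+O(1)$ for each of the affine maps $\Upsilon=c_t,A_{t,1},h_t$.

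The decisions $y_t=\Lambda^{1-t}\bar x_t(\Lambda\zeta^t)$ are nonanticipative, and $\|y_t\|=O(w^{t-1})$ by (4). Dividing the constraints of $\bar x$ by $\Lambda^{t-1}$ yields

$$A_{t,0}y_t+A_{t,1}(\xi_t)y_{t-1}\le h_t(\xi_t)+O(w^{t-2}).$$

For $t\ge3$ we used that both $h_t(\xi_t)$ and $\Lambda^{1-t}h_t(\Lambda\zeta_t)$ are $O(w)$. By Hoffman's bound and induction, the calm modification $x$ of $y$ satisfies

$$\|x_t-y_t\|=O\big(w^{t-2}+w\|x_{t-1}-y_{t-1}\|\big)=O(w^{t-2}).$$

Consequently,

$$\langle c_T(\xi_T),x_T\rangle=\Lambda^{-T}\langle c_T(\Lambda\zeta_T),\bar x_T(\Lambda\zeta)\rangle+O(w^{T-1}).$$

Since $\beta<T$, the first term on the right is at most $1$ on any given finite set of scenarios once $\Lambda$ is large. Earlier losses are $O(w^{T-1})$ by (4). Now apply Lemma 2.3 with $X_1$ replaced by $\{\bar x_1\}$. ∎

**Proposition 2.** *Let $\gamma>0$ be algebraic and let $\varepsilon>0$. There are positive integer $d\times k$ matrices $D,E$ and a number $L_0>0$ with $|D_{ji}/L_0-1|<\varepsilon$ and $|E_{ji}/L_0-\gamma|<\varepsilon$, whose rows have the following properties. For $s\in(0,1]^k$, put $\theta_j=s^{-D_j}$ and $g_j=s^{-E_j}$. Then:*

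*(a) for every $s$, some $j$ satisfies $g_j\le\theta_j^\gamma$;*

*(b) along some curve $s\to0$, we have $g_j=\theta_j^\gamma$ for all $j$.*

*Proof.* The number $\gamma$ is a simple eigenvalue of the companion matrix $G_0$ of its minimal polynomial. Its left and right eigenvectors are thus not orthogonal, and a real change of basis turns both into the all-ones vector $\mathbf 1$. A nearby rational change of basis turns $G_0$ into a rational matrix $G$ with a left eigenvector $l>0$ and a right eigenvector $e$ close to $\mathbf 1$, both for $\gamma$.

Take as columns of $D$ rational points, close enough to $e$, such that $e=Dm$ for some $m>0$. Put $E=GD$. Its columns are close to $\gamma e$. Multiply both matrices by a common denominator $L_0$.

Since $l^\top(E-\gamma D)=0$, we have $\prod_j(g_j/\theta_j^\gamma)^{l_j}=1$, which gives (a). Since $Em=\gamma Dm$, the curve $s_i=\tau^{m_i}$, $\tau\downarrow0$, gives (b). ∎

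**Theorem 3.2.** *The growth exponents of $T$-stage programs, over all dimensions, form exactly the set $\Gamma_T$. Each is attained by a program with integer data.*

*Proof.* *Step 1: no other values occur.* Theorem 3.1 and Proposition 1 settle $T\ge3$. For $T=2$ it remains to show that $\gamma<1$ implies $\gamma=0$.

Fix the first decision of a policy with $\ell=O(w^\gamma)$. Cover $\Xi$ by finitely many polyhedra, on each of which one basis of the second-stage linear program is optimal. On each of them the least cost is a quadratic polynomial, bounded above by $Cw^\gamma$. By Eaves' theorem [6], a quadratic that is unbounded above on a polyhedron is unbounded above on a half-line in it. There it grows at least linearly, which is impossible here. So the basic optimal solutions give a policy with bounded loss.

*Step 2: conventions and simple values.* In all constructions, the first stage is trivial and the targets vanish. Unused stages and coordinates are filled with zeros. Take $\xi_t=R\ge1$ for all $t$, and force $x_t=R^{t-1}$. The costs $0$, $x_2$ and $Rx_T$ give the exponents $0$, $1$ and $T$.

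For the remaining values we use chains. Let $s\in[0,1]^k$, let $M$ be a positive integer vector, and let $\lambda\in[0,1]$ be a decision. A *chain for* $\lambda s^M$ is a list of decisions $\lambda=y^{(0)},y^{(1)},\dots$ in $[0,1]$, with residuals $y^{(l)}-s_{i_l}y^{(l-1)}$, in which each index $i$ occurs $M_i$ times. Let $\mathrm{res}\in[0,1]$ be the largest absolute residual over all chains, and let $L$ be their total length. The ends of the chains differ from their intended values by at most $L\,\mathrm{res}$ in total. The chains are *exact* if $\mathrm{res}=0$.

*Step 3: algebraic $\gamma\in(0,1)$.* Apply Proposition 2 with $\varepsilon$ so small that $E<D$. Let $\xi_2=s\in[0,1]^k$ and $\xi_3=(s,z)$ with $z\ge1$. At stage 2, one chooses $\lambda$ in the unit simplex of $\mathbb R^d$, and chains for $\lambda_js^{D_j-E_j}$ and $\lambda_js^{2D_j-E_j}$, with ends $y_j$ and $y_j'$. At stage 3 one pays $zu$, where

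$$\max\{\mathrm{res},\ \max_j(y_j-zy_j')\}\le u\le1 .$$

These constraints have the required form and satisfy both assumptions. With exact chains and $s>0$, the least loss is

$$\max_j\ \lambda_jg_j\,\frac z{\theta_j}\Big(1-\frac z{\theta_j}\Big)_+ .\tag{9}$$

It is zero if some $s_i=0$. Putting all weight on the first index given by (a) makes the loss at most $z^\gamma$.

Suppose that $\ell=O(w^\beta)$ with $\beta<\gamma$. Letting $z\to\infty$ shows that the chains are exact. On the curve (b), the choice $z=\theta_j/2$ gives $\lambda_j=O(\theta_j^{\beta-\gamma})\to0$ for every $j$. This contradicts $\sum_j\lambda_j=1$.

*Step 4: algebraic $\gamma\in(1,T-1]$.* Apply Proposition 2 and put $M_i=\min_jD_{ji}$. For small $\varepsilon$ we have $E_j<TM$ for all $j$. Let

$$\xi_2=(R,\sigma),\qquad \xi_3=\dots=\xi_T=(R,\sigma,z),\qquad 0\le\sigma_i\le R,\quad 1\le R\le z,$$

and write $s=\sigma/R$. Thus $w$ is comparable to $z$. Take $(\lambda_0,\dots,\lambda_d)$ in the unit simplex and, for $j=1,\dots,d$, chains for

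$$\lambda_0s^M,\qquad \lambda_js^{(T-1)M+D_j-E_j},\qquad \lambda_js^{TM-E_j},$$

with ends $y_0'$, $y_j$, $y_j'$. The actual second-stage decision is $R$ times the vector of all these variables. At stage 3 we require

$$R\max\{R\,\mathrm{res},\ \lambda_0-Ry_0',\ \max_j(zy_j-Ry_j')\}\le u_3\le Rz .$$

Each of these inequalities is linear in the second-stage decision, with coefficients affine in $\xi_3$. Indeed,

$$R^2(y^{(l)}-s_iy^{(l-1)})=R(Ry^{(l)})-\sigma_i(Ry^{(l-1)}),\qquad Rz=z\sum_jR\lambda_j.$$

The maximum is at most $z$, so the interval is nonempty. Force $u_t=Ru_{t-1}$ for $t>3$, and let $Ru_T$ be the only cost. Both assumptions hold.

Put $\kappa=Rs^M$. With exact chains and $s>0$, the least loss is

$$\max\Big\{0,\ \lambda_0R^{T-1}(1-\kappa),\ \max_j\lambda_j\kappa^{T-1}g_j\Big(\frac z{\theta_j}-\kappa\Big)\Big\}.\tag{10}$$

If some $s_i=0$, take $\lambda_1=1$. If $\kappa\ge1$, take $\lambda_0=1$. In both cases the loss vanishes. Otherwise put all weight on the first index $j$ given by (a). A positive loss then requires $z>\kappa\theta_j$, and it is at most

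$$\kappa^{T-1}\theta_j^{\gamma-1}z\le(\kappa\theta_j)^{\gamma-1}z\le z^\gamma .$$

Suppose that $\ell=O(z^\beta)$ with $1<\beta<\gamma$. Taking $z=R$ gives $\mathrm{res}=O(R^{\beta-T})$. Expression (10) exceeds the actual loss by at most $LR^{T-1}z\,\mathrm{res}=O(z^\beta)$, so (10) is $O(z^\beta)$ as well.

Follow the curve (b) with $R=s^{-M}/2$, so that $\kappa=1/2$. The choice $z=R$ gives $\lambda_0=O(R^{\beta-T+1})\to0$. The choice $z=\theta_j\ge2R$ gives $\lambda_j=O(\theta_j^{\beta-\gamma})\to0$. Again the weights cannot sum to one. ∎

### 3.2. Stability under a general perturbation

We first reduce a pair of laws to a pair on boundedly many scenarios. The proof combines nonanticipativity multipliers [16] with the node-by-node selection behind the martingale Tchakaloff theorem of Beiglböck and Nutz [3].

**Proposition 3.** *Let $r\ge p\gamma$, $P,Q\in\mathcal M_r(K)$ and $\varepsilon>0$. There are $P',Q'\in\mathcal M_r(K)$, carried by a common set of at most $N'=(nT+7)^{T-1}$ scenarios, such that*

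$$\mathbb D_{TV}(P',Q')=\mathbb D_{TV}(P,Q),\qquad v(P')\ge v(P)-\varepsilon,\qquad v(Q')\le v(Q)+\varepsilon .$$

*Proof.* Let $\mu=(P+Q)/2$ and $f=dP/d\mu\in[0,2]$. Rescale decisions by $u_t=x_t/w(\xi^t)^{t-1}$. The almost surely feasible, possibly anticipative, $u$ form a closed convex set $\mathcal C\subset L^2(\mu;\mathbb R^{nT})$. It is bounded by (4), hence weakly compact.

The functional $J(u)=\int f\phi(x)\,d\mu$ is convex, lower semicontinuous and bounded below on $\mathcal C$. Let $\mathcal N$ be the closed subspace of nonanticipative $u$, and define

$$h(z)=\inf\{J(u):u\in\mathcal C,\ u-z\in\mathcal N\},\qquad z\in\mathcal N^\perp.$$

This function is convex and has weakly compact sublevel sets. Calm modification shows that $h(0)=v(P)$, which is finite. Hence $h$ has a continuous affine minorant with value at least $v(P)-\varepsilon$ at zero. That is, there is $\pi\in L^2$ with $\mathbb E_\mu[\pi_t\mid\xi^t]=0$ for all $t$ and

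$$J(u)+\mathbb E_\mu\langle\pi,u\rangle\ge v(P)-\varepsilon\qquad(u\in\mathcal C).$$

Let $\psi(\xi)$ be the minimum of $f\phi(x)+\langle\pi,u\rangle$ over the sequences feasible along $\xi$. It is integrable, since it is at least $-C(1+\|\pi\|)$ and at most its value at a policy with $\ell=O(w^\gamma)$. A measurable selection of minimizers gives $\mathbb E_\mu\psi\ge v(P)-\varepsilon$.

Choose an $\varepsilon$-optimal policy $x^Q$ for $Q$, and put

$$H=\big(\pi,\ \psi,\ f,\ |f-1|,\ fw^r,\ (2-f)w^r,\ (2-f)\phi(x^Q)\big)\in\mathbb R^{nT+6}.$$

By Richter's theorem [15], the mean of an integrable $\mathbb R^k$-valued function is a convex combination of at most $k+1$ of its values, taken on any prescribed set of full measure. Let $H_t=\mathbb E_\mu[H\mid\xi^t]$, with $H_T=H$. Starting at the root, write $H_t$ at each selected node as a convex combination of $H_{t+1}$ at no more than $nT+7$ successors. Select only nodes at which the martingale identities and $\mathbb E_\mu[\pi_t\mid\xi^t]=0$ hold, and after which they hold conditionally almost surely.

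The resulting law $\mu'$ has at most $N'$ scenarios and satisfies $\mathbb E_{\mu'}[H\mid\xi^t]=H_t$. Thus $P'=f\mu'$ and $Q'=(2-f)\mu'$ are laws with the original moments and distance, and $v(Q')\le v(Q)+\varepsilon$. Every policy satisfies

$$\mathbb E_{P'}\phi(x)=\mathbb E_{\mu'}[f\phi(x)+\langle\pi,u\rangle]\ge\mathbb E_{\mu'}\psi\ge v(P)-\varepsilon,$$

which completes the proof. ∎

**Theorem 3.3.** *Let $p$ be rational. For every $r\ge p\gamma$, estimate (3) holds with $\alpha=\alpha(r)$. Finitely many algebraic numbers divide $(p\gamma,\infty)$ into open intervals, on each of which $\alpha(r)$ is a rational function with rational coefficients. The order $r_s$ is algebraic. If the data are rational, then $\alpha(\cdot)$ and $r_s$ are computable.*

*Proof.* Let $S$ consist of the positive tuples $((m_i,w_i)_{i\le N'},\delta,\Delta)$ for which there are scenarios $\xi^{(i)}$, and laws $P,Q$ with weights $P_i,Q_i$ on them, such that

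$$w(\xi^{(i)})=w_i,\qquad P_i,Q_i\le m_i,\qquad \sum_i|P_i-Q_i|\le\delta\le2,\qquad v(P)-v(Q)\ge\Delta .$$

Since $p$ is rational, $S$ is semialgebraic. By Proposition 3, (3) fails for some $K$ exactly when $S$ contains a sequence with all $m_iw_i^r$ bounded and $\Delta/\delta^\alpha\to\infty$. For the forward implication, take $m_i=Kw_i^{-r}$.

Let $F$ be given by Lemma 2.4, and mark its coordinates with hats. Failure of (3) means that some point of $F$ satisfies

$$\hat m_i+r\hat w_i\le0\quad(i\le N'),\qquad \hat\Delta>\alpha\hat\delta .$$

On $F$, the first group of inequalities implies $\hat\delta\le0$ and $\hat\Delta\le0$. This follows from Lemma 2.4, because $\delta\le2$ and $v$ is bounded on each $\mathcal M_r(K)$. A point witnessing failure thus has $\hat\delta<0$, and we may scale it to $\hat\delta=-1$. Hence (3) holds for all $K$ exactly when $\alpha$ is at most

$$\alpha(r)=\min\Big\{1,\ \inf\{-\hat\Delta:\ (\hat m,\hat w,-1,\hat\Delta)\in F,\ \hat m+r\hat w\le0\}\Big\}.\tag{11}$$

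Eliminate $\hat m$ and $\hat w$ by the Fourier–Motzkin procedure. All coefficients lie in $\mathbb Z[r]$. Both the elimination and the comparison of the resulting bounds depend only on the signs of finitely many integer polynomials in $r$. Between their real zeros, (11) is a single rational function.

The function $\alpha$ is nonnegative and nondecreasing. On each of these intervals it is therefore either identically zero or everywhere positive. So $r_s$ is a dividing point or equals $p\gamma$. All steps are effective for rational data. ∎

**Theorem 3.4.** *Let $p$ be rational. For $T\ge4$, the values of $r_s/p$ over all $T$-stage programs form exactly the set $\Gamma_T$. For $T=3$, they lie in $\Gamma_3$ and include $\Gamma_3\setminus(0,1)$.*

*Proof.* *Step 1: no other values occur.* By (6) and Theorem 3.3, $r_s/p\in\mathbb A\cap[0,T]$. Suppose that $\alpha(r)>0$ for some $r$ with $p\gamma\le r<pT$. We show that $r_s\le p(T-1)$.

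Let $Y$ be the set of first decisions of policies with $\ell\le C_0w^{T-1}$. By Proposition 1 and Lemma 2.3, it is nonempty, compact and convex. We claim that every finitely supported $Q$ has an optimal policy starting in $Y$.

Otherwise, some closed half-space $\mathcal H$ misses $Y$ and contains the compact convex set of optimal first decisions in its interior. By compactness, there is $\varepsilon>0$ such that policies starting outside $\mathcal H$ cost at least $v(Q)+\varepsilon$ under $Q$. By Proposition 1, the program restricted to $X_1\cap\mathcal H$ has growth exponent $T$. Theorem 3.1 then gives a law $P_\infty$ with finite $r$th moment under which all policies starting in $\mathcal H$ have infinite cost. Hence

$$\liminf_{\delta\downarrow0}v\big((1-\delta)Q+\delta P_\infty\big)\ge v(Q)+\varepsilon,$$

contrary to $\alpha(r)>0$. This proves the claim.

Now let $r'>p(T-1)$, and let $x$ be such an optimal policy. Choose $\bar x$ with $\bar x_1=x_1$ and $\ell(\bar x)\le C_0w^{T-1}$. By (4), Lemma 2.5(ii) applies at order $r'$ with $\mathcal E_\rho=\{w(\xi^2)>\rho\}$ and $\beta=T-1$. Its constants do not depend on $x$. This gives a Hölder estimate for finitely supported laws, and Proposition 3 extends it to all of $\mathcal M_{r'}(K)$.

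*Step 2: the stated values occur.* We show that $r_s=p\gamma$ for suitable programs from the proof of Theorem 3.2. For $\gamma\in\{0,1,T\}$, every policy there has loss $O(w^\gamma)$, and the argument for (6) applies with $\gamma$ in place of $T$.

For $\gamma\in(1,T-1]$, every policy in Step 4 has loss at most $R^{T-1}z$, and one policy $\bar x$ has loss at most $z^\gamma$. For $r>p\gamma$, apply Lemma 2.5(ii) with $\mathcal E_\rho=\{R>\rho\}$ and $\beta=1$.

For $\gamma\in(0,1)$ and $T\ge4$, modify Step 3 as follows. Let $\xi_2=\xi_3=s$ and $\xi_4=(s,z)$. At stage 3, copy $y_j,y_j'$ and choose $e\in[\mathrm{res},1]$. At stage 4, pay $zu$, where

$$\max\{0,\ \max_j(y_j-zy_j')+Lze\}\le u\le1+Lz .$$

The term $Lze$ is at least any gain from inexact chains. Thus only policies with exact chains and loss (9) need be considered, and the growth exponent is still $\gamma$.

Let $\mathcal E_\rho=\{\min_is_i<1/\rho\}$. Off this event, (9) is at most $\max_jg_j\le\rho^c$ for a fixed $c$. On it, $s^{D_j-E_j}\le1/\rho$. So for every $\tau\in(0,1)$, the policy constructed in Step 3 has loss at most

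$$\min\{z^\gamma,z/\rho\}\le\rho^{-\tau}z^{\gamma+\tau(1-\gamma)}.$$

For $r>p\gamma$, choose $\tau$ small and apply Lemma 2.5(ii) with $\beta=0$. ∎

**Remark 2.** The two orders can differ for a given program. Take $T=2$, $X_1=[0,1]$, $c_1=-1$, $\xi_2\ge0$, $x_2=\xi_2x_1$, $c_2=1$ and $\eta_2=0$. The decision $x_1=0$ shows that $\gamma=0$. For $r<p$, however, an arbitrarily small contamination of the point mass at zero, with finite $r$th and infinite $p$th moment, raises the value from $-1$ to $0$. Thus $r_s\ge p$.

## 4. Critical order of model (2)

Let $\mathbb H(\mathcal P,\mathcal Q)$ be the largest of the Hausdorff distances, in $\mathbb D_{TV}$, between $\mathcal P^t$ and $\mathcal Q^t$.

**Theorem 4.1.** *(i) Let $r\ge1$. Suppose that each $\mathcal P^t$ is a ball of positive finite radius, in the Wasserstein metric of order $r$ on $\Xi^t$, around a law with finite $r$th moment. Then $\nu(\mathcal P)<\infty$ if and only if $r\ge p\gamma$.*

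*(ii) Consider Example 1 with $r\ge p\varphi$. For ambiguity sets whose members have $r$th moments at most $K$,*

$$|\nu(\mathcal P)-\nu(\mathcal Q)|\le C\,\mathbb H(\mathcal P,\mathcal Q)^{1-p/r-p/(r+p)},$$

*where $C$ depends only on $p,r,K$. No larger exponent is valid for all $K$.*

*Proof.* By Hoffman's bound, each node $\xi^t$ extends to a scenario with $w(\xi)\le Cw(\xi^t)$. The loss $\ell_t$ depends only on $\xi^t$. So in the bound $\ell_t\le Cw^\gamma$, and in (5), we may replace $w$ by $Cw(\xi^t)$.

(i) The $r$th moments are bounded on each ball, so $\nu(\mathcal P)<\infty$ when $r\ge p\gamma$. Let $r<p\gamma$, and take a law $P_\infty$ from Theorem 3.1(ii), with marginals $P^t_\infty$. If $P_0^t$ denotes the center of $\mathcal P^t$, then $(1-\delta)P_0^t+\delta P_\infty^t\in\mathcal P^t$ for all $t$ once $\delta>0$ is small. Every policy has $\mathbb E_{P^t_\infty}\ell_t^p=\infty$ for some $t$. Hence $\nu(\mathcal P)=\infty$.

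(ii) For $P^t\in\mathcal P^t$, (5) gives

$$\mathbb E_{P^t}\ell_t(x')^p\le\sup_{Q^t\in\mathcal Q^t}\mathbb E_{Q^t}\ell_t(x)^p+a\,\mathbb H(\mathcal P,\mathcal Q)+Cb .$$

Use the modification of Example 1 with $\delta=\mathbb H/2$, or let $\delta\downarrow0$ if $\mathbb H=0$. Sum over $t$, minimize over $x$, and exchange $\mathcal P$ and $\mathcal Q$. The marginals of the two laws in Example 1, taken as singleton ambiguity sets, show that the exponent is optimal. ∎

## 5. Conclusions

For LPM programs with affine data, polyhedral scenario sets and Assumptions 2.1 and 2.2, we have replaced the sufficient moment order $pT+1$ by the exact order for finiteness, and found all its possible values for every horizon. Two stages give only $0$, $p$ and $2p$. Three stages already give algebraic multiples of $p$ of every degree, yet no order lies strictly between $p(T-1)$ and $pT$. For rational $p$, the best Hölder exponent is given by (11), and for $T\ge4$ the stability orders fill the same set.

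Several questions remain. We have not decided whether a three-stage program can have a stability order in $(0,p)$. Our irrational examples repeat observations across stages, and we do not know which exponents occur when $\Xi$ is a product. Finally, our algorithms rest on quantifier elimination, and we have not determined the complexity of computing these exponents.
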